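# The optimal convergence rate of distributed dual averaging in general norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed dual averaging is known to reach an $O(1/t)$ rate on smooth constrained problems in the Euclidean norm. We allow an arbitrary norm, an arbitrary prox-function and a time-varying network, and determine the optimal rate up to an absolute constant. With $n$ agents and spectral gap $1-\beta$, a look-ahead scheme attains the rate $\frac{\log^2 n}{(1-\beta)^2t^2}$ after $t$ communication rounds. On fixed symmetric networks it attains $\frac{\log^2 n}{(1-\beta)t^2}$. Smoothness is needed on the constraint set only. We then prove matching lower bounds for all randomized first-order algorithms. The factor $\log^2 n$, which is absent from the optimal Euclidean rates, therefore cannot be removed, even when all agents have the same smoothness constant.

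## 1. Introduction

This paper concerns a group of agents that minimize the average of their private convex functions over a common constraint set, using only messages between neighbors. Dual averaging (Nesterov, 2009) suits this task for two reasons. The agents average dual variables, so consensus remains linear in spite of the constraint. Moreover, the norm and the prox-function can be fitted to the problem.

Duchi et al. (2012) obtained a rate of $1/\sqrt t$, up to a logarithm, for nonsmooth objectives in any norm. For objectives that are $L$-smooth in the Euclidean norm, Liu, Li and Shi (2019) introduced a second-order consensus scheme. They proved the bound $O\big(Ld(x^*)/((1-\beta)^2t)\big)$ for an auxiliary sequence, where $d$ is the prox-function. Their proof takes the initial local gradients to be equal. Liu et al. (2023) added a term for unequal initial gradients and gave an extrapolated variant, whose bound is still of order $1/t$.

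Optimal methods have since been found in Euclidean geometry. For unconstrained strongly convex problems, see Scaman et al. (2017) and Kovalev et al. (2020, 2021). For composite problems, see Ye and Chang (2023). For unconstrained convex problems, Li and Lin (2024) obtain the rate $1/((1-\beta)t^2)$ on fixed networks and $1/((1-\beta)^2t^2)$ on time-varying ones. Neither rate depends on $n$.

Less is known in other geometries. The method of Lan et al. (2023) accepts general prox-functions and uses an optimal number of gradients, but needs $O(1/\varepsilon)$ rounds for accuracy $\varepsilon$. Imitating a centralized method by nearly exact consensus costs an extra factor $\log(1/\varepsilon)$; see, e.g., Rogozin et al. (2023). This leaves the following problem. *In centralized optimization, the accelerated bound has the same form for every norm and prox-function. Does the same hold over a network, and if not, what is the optimal rate?*

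We show that it does not hold, and we find the rate. If $d(x^*)\le D$, the worst-case number of rounds is

$$
\Theta\Big(\frac{\log n}{\sqrt{1-\beta}}\sqrt{\frac{LD}{\varepsilon}}\Big)\ \text{ (fixed network)},\qquad
\Theta\Big(\frac{\log n}{1-\beta}\sqrt{\frac{LD}{\varepsilon}}\Big)\ \text{ (time-varying network)},
\tag{1}
$$

apart from an additive start-up cost when the initial gradients differ. Theorem 1 gives the upper bounds. Under the hypotheses of Liu, Li and Shi (2019), it replaces $1/t$ by $1/t^2$ with the same network factor, and it applies to points that the agents actually hold. Theorem 2 and Corollary 2 give the lower bounds.

The closest lower bounds are those of Kovalev et al. (2026) and Yarmoshik and Klimenko (2026). They are Euclidean, and their logarithmic factor is that of the ratio between local and global smoothness. In (1), $L$ bounds the smoothness of every local function, and the logarithm comes from the geometry.

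*Notation.* We fix a norm $\|\cdot\|$ on $\mathbb R^m$, with dual norm $\|\cdot\|_*$. For a family $\mathbf w=(w_1,\dots,w_n)$ of vectors, put

$$
\bar w=\frac1n\sum_i w_i,\qquad \tilde w_i=w_i-\bar w,\qquad |\mathbf w|=\Big(\frac1n\sum_i\|w_i\|^2\Big)^{1/2}.
$$

The dual norm is used for gradients and dual variables. Matrices act by $(M\mathbf w)_i=\sum_jM_{ij}w_j$. We write $J=\frac1n\mathbf 1\mathbf 1^{\mathrm T}$, and $\sigma_2$ for the second largest singular value.

## 2. Problem Statement and Preliminaries

### 2.1 Problem Statement

The $n\ge2$ agents wish to solve

$$
\min_{x\in\mathcal X} f(x)=\frac1n\sum_{i=1}^n f_i(x),
$$

where only agent $i$ has access to $f_i$. We assume that a minimizer $x^*$ exists.

**Assumption 1.** The set $\mathcal X\subseteq\mathbb R^m$ is closed and convex. Each $f_i$ is convex and differentiable on $\mathcal X$, and

$$
\|\nabla f_i(x)-\nabla f_i(y)\|_*\le L\|x-y\|,\qquad x,y\in\mathcal X.
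$$

**Assumption 2.** Round $t$ has a nonnegative doubly stochastic matrix $P_t$ with $\sigma_2(P_t)\le\beta$, where $\beta\in(0,1)$. In that round, agent $i$ can hear from agent $j$ when $(P_t)_{ij}>0$.

We call the network *fixed* if all the $P_t$ equal one symmetric matrix $P$.

### 2.2 Preliminaries

**Definition 1.** A prox-function is a continuous function $d:\mathcal X\to\mathbb R$ that is $1$-strongly convex with respect to $\|\cdot\|$ and has minimum value $0$. Its minimizer is denoted by $x_0$.

**Definition 2.** The Bregman divergence of a differentiable function $h$ is $D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$.

Assumption 1 gives $0\le D_{f_i}(x,y)\le\frac L2\|x-y\|^2$ on $\mathcal X$. We also use the identity

$$
D_h(v,u)=D_h(v,w)+D_h(w,u)+\langle\nabla h(u)-\nabla h(w),w-v\rangle.\tag{2}
$$

## 3. Algorithm Development

### 3.1 Centralized Accelerated Dual Averaging

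Take weights $a_k>0$, and let $A_k=a_1+\dots+a_k$ and $\tau_k=a_k/A_k$. Accelerated dual averaging (Nesterov, 2005; Tseng, 2008) performs the updates

$$
\begin{aligned}
u_k&=(1-\tau_k)v_{k-1}+\tau_kx_{k-1},\\
x_k&=\arg\min_{x\in\mathcal X}\Big\{\sum_{l\le k}a_l\langle\nabla f(u_l),x\rangle+d(x)\Big\},\\
v_k&=(1-\tau_k)v_{k-1}+\tau_kx_k .
\end{aligned}
$$

The following standard lemma describes the effect of an error in the dual variable.

**Lemma 1.** Let $y$ minimize $\psi=\langle z,\cdot\rangle+d$ and let $y'$ minimize $\langle z',\cdot\rangle+d$, both over $\mathcal X$. Then $\psi(x)\ge\psi(y)+\frac12\|x-y\|^2$ on $\mathcal X$, and

$$
\|y'-y\|\le\|z-z'\|_*,\qquad \psi(y')-\psi(y)\le\tfrac12\|z-z'\|_*^2 .
$$

*Proof.* The first claim follows from strong convexity. Applying it to both functions gives

$$
\tfrac12\|y'-y\|^2\le\psi(y')-\psi(y)\le\langle z-z',y'-y\rangle-\tfrac12\|y'-y\|^2,
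$$

which implies the other two. ∎

### 3.2 Design of a Look-Ahead Distributed Scheme

Call a nonnegative doubly stochastic matrix $M$ *admissible* if

$$
|(M-J)\mathbf w|\le\tfrac1{12}|\mathbf w|\quad\text{for all }\mathbf w,\tag{3}
$$

in both the primal and the dual norm. Since $M-J$ annihilates constant families, $\mathbf w$ may be replaced by $\tilde{\mathbf w}$ on the right.

**Lemma 2.** The agents can apply an admissible matrix in $K$ rounds, where

1. $K=\lceil\log(12n)/(1-\beta)\rceil$ for any norm;
2. $K=\lceil\log(24n)/\sqrt{1-\beta}\,\rceil$ for any norm, if the network is fixed;
3. $K=\lceil\log(12)/(1-\beta)\rceil$ for the Euclidean norm.

In cases 1 and 2, $|M_{ij}-\frac1n|\le\frac1{12n}$ for all $i,j$.

*Proof.* The entrywise bound implies nonnegativity, and it implies (3) by the triangle inequality. A product $M$ of $K$ consecutive matrices $P_t$ has $\|M-J\|_2\le\beta^K\le e^{-K(1-\beta)}$. This proves cases 1 and 3.

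For case 2, use the Chebyshev filter $M=T_K(P/\beta)/T_K(1/\beta)$, as in Scaman et al. (2017). It is symmetric and fixes $\mathbf 1$. Since $\operatorname{arcosh}(1/\beta)\ge\sqrt{1-\beta}$, it satisfies $\|M-J\|_2\le 1/T_K(1/\beta)\le2e^{-K\sqrt{1-\beta}}$. ∎

Set $A_0=0$ and, for $k\ge1$,

$$
A_k=\frac{(k+5)(k+6)}{4200L},\quad a_k=A_k-A_{k-1},\quad \tau_k=\frac{a_k}{A_k},\quad \theta_k=1-(1-\tau_k)(1-\tau_{k+1}).
$$

The algorithm is as follows.

*Initialization:* $x_{i,0}=v_{i,0}=x_0$ and $g_{i,0}=s_{i,0}=z_{i,0}=0$.

*Iteration $k\ge1$*, with an admissible matrix $M_k$:

$$
\begin{aligned}
\mathbf u_k&=(1-\theta_k)\mathbf v_{k-1}+\theta_k\mathbf x_{k-1},\qquad g_{i,k}=\nabla f_i(u_{i,k}),\\
\mathbf s_k&=M_k(\mathbf s_{k-1}+\mathbf g_k-\mathbf g_{k-1}),\\
\mathbf z_k&=M_k\mathbf z_{k-1}+a_k\mathbf s_k,\\
x_{i,k}&=\arg\min_{x\in\mathcal X}\{\langle z_{i,k},x\rangle+d(x)\},\\
\mathbf v_k&=(1-\tau_k)M_k\mathbf v_{k-1}+\tau_k\mathbf x_k .
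\end{aligned}
\tag{4}
$$

An iteration costs each agent one gradient, one minimization, and $K$ rounds in which three vectors are sent. All the points $u_{i,k},x_{i,k},v_{i,k}$ lie in $\mathcal X$. Averaging (4) over the agents gives

$$
\bar s_k=\bar g_k,\qquad \bar z_k=\sum_{l\le k}a_l\bar g_l,\qquad A_k\bar v_k=A_{k-1}\bar v_{k-1}+a_k\bar x_k .\tag{5}
$$

The pair $(\mathbf s,\mathbf z)$ is a weighted form of the consensus scheme of Liu, Li and Shi (2019), which builds on Zhu and Martínez (2010). Following Li and Lin (2024), we pay for the tracking error with a Bregman term that the centralized analysis discards.

That argument normally uses $\|\nabla f_i(x)-\nabla f_i(y)\|_*^2\le2LD_{f_i}(x,y)$, which can fail when smoothness holds only on a subset of the space (Drori, 2020). For this reason (4) uses $\theta_k\approx2\tau_k$ in place of $\tau_k$. The previous query point is then near the middle of the segment from $v_{i,k-1}$ to $u_{i,k}$, where a weaker inequality suffices (Lemma 3).

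## 4. Main Result

In the analysis we may assume that $\mathcal X$ has nonempty interior. Otherwise, work in its affine hull and restrict all dual vectors to the directions of that hull. This leaves the primal iterates unchanged and does not increase dual norms. Property (3) persists, because a restricted functional has an extension of the same norm.

**Lemma 3.** Let $v,u\in\mathcal X$ and $w=v+\lambda(u-v)$ with $\lambda\in[\frac12,1]$. Then

$$
\|\nabla f_i(u)-\nabla f_i(w)\|_*^2\le L\,D_{f_i}(v,u).
$$

*Proof.* See Appendix A.

The weights satisfy $a_1=1/(100L)$, $\tau_1=\theta_1=1$, and $\tau_k=2/(k+6)$ for $k\ge2$. Consequently,

$$
\begin{aligned}
&La_k\tau_k=LA_k\tau_k^2\le\tfrac1{100},\qquad \tfrac12\le\tau_k/\theta_k\le1 &&(k\ge1),\\
&a_k\le2a_{k-1},\qquad \tau_{k-1}\le4\tau_k,\qquad \tau_k\le\tfrac14,\qquad \tau_k/\theta_k\le\tfrac35 &&(k\ge2).
\end{aligned}
\tag{6}
$$

Let $y_k$ minimize $\psi_k=\langle\bar z_k,\cdot\rangle+d$ over $\mathcal X$, so that $y_0=x_0$. Define

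$$
\begin{gathered}
e_k=|\tilde{\mathbf z}_k|,\qquad p_k=|\mathbf x_k-\mathbf 1y_{k-1}|,\qquad \nu_k=|\tilde{\mathbf v}_k|/\tau_k,\\
q_k=p_k+e_{k-1}+|\tilde{\mathbf u}_k|/\tau_k,\qquad \gamma_k=\Big(\frac{A_k}{n}\sum_iD_{f_i}(\bar v_{k-1},u_{i,k})\Big)^{1/2},
\end{gathered}
$$

with $e_0=\nu_0=0$. Note that $\gamma_1=0$. For a horizon $N$ and a scalar sequence $c$, write $[c]=(\sum_{k=1}^Nc_k^2)^{1/2}$. The initial disagreement is $\zeta=|(M_1-J)\mathbf g_1|$, where $g_{i,1}=\nabla f_i(x_0)$.

We shall use the auxiliary points

$$
w_{i,k}=\bar v_{k-1}+\frac{\tau_k}{\theta_k}(u_{i,k}-\bar v_{k-1})\in\mathcal X,
$$

whose mean is $\bar w_k=(1-\tau_k)\bar v_{k-1}+\tau_k\bar x_{k-1}$. Lemma 1 gives $|\mathbf x_k-\mathbf 1y_k|\le e_k$, and hence

$$
|\tilde{\mathbf x}_k|\le2e_k,\qquad \|\bar x_k-\bar x_{k-1}\|\le p_k+e_{k-1}.\tag{7}
$$

Since $\bar v_k-w_{i,k}=\tau_k(\bar x_k-\bar x_{k-1})-(\tau_k/\theta_k)\tilde u_{i,k}$, we obtain from (7) and Lemma 3 that

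$$
|\mathbf 1\bar v_k-\mathbf w_k|\le\tau_kq_k,\qquad \frac1n\sum_i\|g_{i,k}-\nabla f_i(w_{i,k})\|_*^2\le\frac{L\gamma_k^2}{A_k}.\tag{8}
$$

The next lemma bounds the consensus errors in terms of $p$ and $\gamma$. Both sequences will appear with a negative sign in the convergence estimate.

**Lemma 4.** We have $[\nu]\le3[e]$, $[q]\le[p]+17[e]$, and

$$
[e]\le\frac{\zeta}{50L}+\frac{[p]+[\gamma]}{60}.
$$

*Proof.* See Appendix B.

**Lemma 5.** We have

$$
\sum_{k=1}^Na_k\langle\bar g_k,\bar x_k-x^*\rangle\le d(x^*)+\tfrac12[e]^2-\tfrac12[p]^2 .
$$

*Proof.* By (5) and Lemma 1,

$$
\begin{aligned}
a_k\langle\bar g_k,x_{i,k}\rangle&=\psi_k(x_{i,k})-\psi_{k-1}(x_{i,k})\\
&\le\psi_k(y_k)+\tfrac12\|\tilde z_{i,k}\|_*^2-\psi_{k-1}(y_{k-1})-\tfrac12\|x_{i,k}-y_{k-1}\|^2 .
\end{aligned}
$$

Average over $i$ and sum over $k$. Then use $\psi_0(y_0)=0$ and $\psi_N(y_N)\le\psi_N(x^*)$. ∎

**Theorem 1.** Under Assumption 1, for every norm, every prox-function, all admissible matrices $M_k$ and every $N\ge1$, the iterates (4) satisfy

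$$
\frac1n\sum_{i=1}^nf(v_{i,N})-f(x^*)\le\frac{4200}{N^2}\Big(Ld(x^*)+\frac{\zeta^2}{25L}\Big).\tag{9}
$$

*Proof.* Put $E_k(x)=\frac1n\sum_iD_{f_i}(x,u_{i,k})$ and $l_k=f-E_k$. The function $l_k$ is affine with slope $\bar g_k$, and $l_k\le f$ on $\mathcal X$. By (5),

$$
A_kf(\bar v_k)-A_{k-1}f(\bar v_{k-1})=a_kl_k(\bar x_k)+A_kE_k(\bar v_k)-(1-\tau_k)\gamma_k^2 .
$$

Expand $D_{f_i}(\bar v_k,u_{i,k})$ by (2), with intermediate point $w_{i,k}$. Convexity gives $D_{f_i}(w_{i,k},u_{i,k})\le(\tau_k/\theta_k)D_{f_i}(\bar v_{k-1},u_{i,k})$. The other two terms are bounded by (8) and (6). Thus

$$
A_kE_k(\bar v_k)\le\frac{\tau_k}{\theta_k}\gamma_k^2+\frac{\gamma_kq_k}{10}+\frac{q_k^2}{200}.
$$

We have $\gamma_1=0$, and $1-\tau_k-\tau_k/\theta_k\ge\frac3{20}$ for $k\ge2$. Using $\gamma_kq_k\le\frac12(\gamma_k^2+q_k^2)$ and $l_k(x^*)\le f(x^*)$, we get

$$
A_kf(\bar v_k)-A_{k-1}f(\bar v_{k-1})\le a_kf(x^*)+a_k\langle\bar g_k,\bar x_k-x^*\rangle-\frac{\gamma_k^2}{10}+\frac{11q_k^2}{200}.
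$$

Sum this over $k$ and apply Lemma 5. Smoothness also gives $A_N\big(\frac1n\sum_if(v_{i,N})-f(\bar v_N)\big)\le\nu_N^2/200$, since the linear terms average to zero. With the first two bounds of Lemma 4, we obtain

$$
\begin{aligned}
A_N\Big(\frac1n\sum_if(v_{i,N})-f(x^*)\Big)
&\le d(x^*)+\frac{[e]^2}2-\frac{[p]^2}2-\frac{[\gamma]^2}{10}+\frac{11[q]^2+[\nu]^2}{200}\\
&\le d(x^*)+33[e]^2-0.39[p]^2-0.1[\gamma]^2 .
\end{aligned}
$$

The last bound of Lemma 4 gives $33[e]^2\le\zeta^2/(25L^2)+0.03([p]^2+[\gamma]^2)$, and (9) follows. ∎

**Corollary 1.** Let Assumptions 1 and 2 hold. Let $d(x^*)\le D$, $0<\varepsilon\le LD$, and $\zeta_0=|\tilde{\mathbf g}_1|$. Every agent can obtain a point of $\mathcal X$ with error at most $\varepsilon$ using $O(\sqrt{LD/\varepsilon})$ local gradients and

$$
O\Big(K\sqrt{LD/\varepsilon}+K\log\Big(1+\frac{\zeta_0^2}{L^2D}\Big)\Big)
$$

rounds, where $K$ is given by case 1 or case 2 of Lemma 2.

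*Proof.* Take $M_1$ to be a product of $j$ admissible matrices, with $j\ge1$ the least integer such that $12^{-j}\zeta_0\le L\sqrt D$. Then $\zeta^2\le L^2D$. After iteration $N$, output $M\mathbf v_N$, with $M$ as in Lemma 2. Since $0\le M_{ij}\le\frac{13}{12n}$ and all errors are nonnegative, convexity bounds each agent's error by $\frac{13}{12}$ times (9). ∎

**Remark 1.** In the Euclidean norm, case 3 of Lemma 2 turns (9) into $O\big((Ld(x^*)+\zeta^2/L)/((1-\beta)^2t^2)\big)$ after $t=KN$ rounds. This is the improvement of the theorem of Liu, Li and Shi (2019) stated in Section 1. For unconstrained Euclidean problems with a quadratic prox-function, the known rates are already optimal, and we claim no gain there.

## 5. A Worst-Case Example

We now show that Corollary 1 is sharp, within the following class of algorithms. Before each round, and after the last one, agent $i$ may make $Q$ adaptive calls to an oracle returning $(f_i(x),\nabla f_i(x))$ at points $x\in\mathcal X$. The number $Q$ is arbitrary but finite. Messages, memory and other computations are unlimited. The agents share random bits and know the network, $\mathcal X$, the norm and $d$. The output $\hat x\in\mathcal X$ may be computed from the final information of all agents together.

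**Definition 3.** Let $R$ be a positive integer. A network is *$R$-slow* if there are a finite connected graph $H$, an integer $r\ge1$, and a map $\pi$ from the agents to the vertex set $W$ of $H$ such that:

1. $H$ has no cycle of length at most $16r$;
2. for each $c\in W$, at most $n/2$ agents satisfy $\operatorname{dist}(\pi(i),c)\le2r$;
3. if a message can be relayed from $j$ to $i$ in fewer than $R$ consecutive rounds, then $\operatorname{dist}(\pi(i),\pi(j))\le r$.

Distances are taken in $H$, and we call its vertices *sites*.

**Theorem 2.** There is an absolute constant $c_0>0$ with the following property. Let the network be $R$-slow, and let $t\ge R$, $Q\ge1$ and $L,D>0$. There are a simplex $\mathcal X$, a norm, and a prox-function $d\le D$ such that every randomized algorithm using $t$ rounds has

$$
\mathbb E f(\hat x)-f(x^*)\ge c_0\frac{R^2LD}{t^2}
$$

on some instance that satisfies Assumption 1 and $\nabla f_1(x_0)=\dots=\nabla f_n(x_0)$.

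The instance hides a string of keys, which must be discovered in order. Each key has one symbol for every site. The symbol at a site is invisible to all agents near that site, so each key takes $R$ rounds to discover.

Put $N=\lfloor t/R\rfloor+3$, and let $B\ge8N$ be a large integer. A *key* is an element of $\mathcal K=(\mathbb Z/B\mathbb Z)^W$. For a site $o$ and a key $\kappa$, define $\alpha_{o,\kappa}:\mathcal K\to[0,1]$ by

$$
\alpha_{o,\kappa}(\kappa')=\min\big\{\phi(\operatorname{dist}(o,c)):\ \kappa'(c)\ne\kappa(c)\big\},\qquad \phi(u)=\min\{1,(2-u/r)_+\},
$$

with $\alpha_{o,\kappa}(\kappa)=1$. Two properties follow from this formula and Definition 3.

- **(P1)** The function $\alpha_{o,\kappa}$ does not depend on $\kappa(c)$ if $\operatorname{dist}(o,c)\le r$.
- **(P2)** If $\kappa'\ne\kappa$, then $\frac1n\sum_i\alpha_{\pi(i),\kappa}(\kappa')\le\frac12$.

Let $\Omega=\mathcal K^N$, and let $\mathcal X$ be the probability simplex in $\mathbb R^\Omega$. Write $x(S)=\sum_{\omega\in S}x_\omega$. Given a hidden string $\omega^*\in\Omega$, let $S_k$ be the set of strings whose first $k$ keys agree with those of $\omega^*$. Define

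$$
b_{i,1}(\omega)=\mathbb 1[\omega\notin S_1],\qquad b_{i,k}(\omega)=\mathbb 1[\omega\in S_{k-1}]\big(1-\alpha_{\pi(i),\omega_k^*}(\omega_k)\big)\quad(2\le k\le N),
$$

and

$$
f_i(x)=\frac L2\sum_{k=1}^N\Big(\langle b_{i,k},x\rangle-\frac1{8N}\Big)_+^2 .\tag{10}
$$

Let $\mathcal B_k$ be the set of all vectors $b_{i,k}$, as $i$ and $\omega^*$ vary. The norm is

$$
\|h\|^2=\|h\|_2^2+\sum_{k=1}^N\max_{b\in\mathcal B_k}\langle b,h\rangle^2 .\tag{11}
$$

It does not depend on $\omega^*$. The main step is to show that this norm has a prox-function whose range is independent of $H$ and $B$. This is where the absence of short cycles is used.

**Lemma 6.** There is a prox-function for (11) with $0\le d\le C_1N$ on $\mathcal X$, where $C_1$ is an absolute constant. Its minimizer $x_0$ is the uniform distribution.

*Proof.* See Appendix C.

*Proof of Theorem 2.* Each $f_i$ is convex, and

$$
\langle\nabla f_i(x)-\nabla f_i(y),h\rangle\le L\sum_k|\langle b_{i,k},x-y\rangle|\,|\langle b_{i,k},h\rangle|\le L\|x-y\|\,\|h\|.
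$$

So Assumption 1 holds. All the $f_i$ vanish at the vertex $\omega^*$, whence $f(x^*)=0$. By (P2),

$$
\frac1n\sum_{i,k}\langle b_{i,k},x\rangle\ge\frac12\sum_kx(S_{k-1}\setminus S_k)=\frac{1-x_{\omega^*}}2 .
$$

Jensen's inequality over the pairs $(i,k)$ then yields

$$
x_{\omega^*}\le\tfrac12\quad\Longrightarrow\quad f(x)\ge\frac{LN}{2}\Big(\frac1{4N}-\frac1{8N}\Big)^2=\frac{L}{128N}.\tag{12}
$$

Let $f_i^k$ consist of the first $k$ terms of (10). For $l>k$ and $x\in\mathcal X$, we have $\langle b_{i,l},x\rangle\le x(S_k)$. Hence $f_i$ and $f_i^k$ have the same value and gradient wherever $x(S_k)\le1/(8N)$. Since $x_0(S_1)\le1/B$ and $f_i^1$ does not depend on $i$, the initial gradients coincide.

Draw $\omega^*$ uniformly. As in standard randomized lower bounds (e.g., Woodworth and Srebro, 2016), we compare the actual run with a run that uses truncated oracles. A call made after exactly $u$ rounds belongs to phase $k=\lfloor u/R\rfloor+2$. In the truncated run it is answered using $f_i^k$.

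Consider a call by agent $i$ in phase $k$ of the truncated run, at a point $x$. Fix the random bits and all symbols of $\omega^*$ except $\omega_k^*(\pi(i))$. Answers in earlier phases do not involve this symbol. An answer in phase $k$ can influence the call only if it was given to an agent $j$ with $\operatorname{dist}(\pi(i),\pi(j))\le r$. By (P1), the function $f_j^k$ of such an agent does not involve the symbol either.

Thus $x$ is the same for all $B$ values of the symbol. The corresponding sets $S_k$ are disjoint, so

$$
\mathbb E\,x(S_k)\le\frac1B,\qquad \Pr\Big[x(S_k)>\frac1{8N}\Big]\le\frac{8N}B .
$$

We may pad the algorithm so that it makes all $n(t+1)Q$ allowed calls. If no call in the truncated run exceeds its threshold, the two runs coincide, by induction over the calls. The last phase is $N-1$, so the truncated output is independent of $\omega_N^*$. It therefore gives $\omega^*$ mass above $\frac12$ with probability at most $2/B$.

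Choose $B\ge16Nn(t+1)Q+4$. With probability at least $\frac12$, the actual output satisfies $\hat x_{\omega^*}\le\frac12$. By (12), some fixed $\omega^*$ has $\mathbb Ef(\hat x)\ge L/(256N)$.

Finally, multiply $\|\cdot\|^2$, $d$ and all the $f_i$ by $D/(C_1N)$. This preserves Assumption 1 and Definition 1, and gives $d\le D$. The expected error is now at least $LD/(256C_1N^2)$, and $N\le4t/R$. ∎

It remains to find slow networks with a prescribed spectral gap.

**Lemma 7.** There is an absolute constant $c_1>0$ such that, for each $\beta\in[0.99,1)$, each of the following exists for infinitely many $n$:

1. a fixed $R$-slow network satisfying Assumption 2, with $R\ge c_1\log n/\sqrt{1-\beta}$;
2. a time-varying $R$-slow network satisfying Assumption 2, with $R\ge c_1\log n/(1-\beta)$.

*Proof.* See Appendix D.

**Corollary 2.** For these $\beta$ and $n$, and for $0<\varepsilon<\min\{c_0,1\}LD$, the optimal number of rounds is given by (1). The worst case is taken over networks, dimensions, norms, prox-functions, and instances with $d(x^*)\le D$ and $\zeta_0\le L\sqrt D$.

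*Proof.* Corollary 1 gives the upper bounds. An algorithm with fewer than $R$ rounds can be padded to $R$ rounds, so Theorem 2 gives it error at least $c_0LD>\varepsilon$. For $t\ge R$, Theorem 2 forces $t\ge R\sqrt{c_0LD/\varepsilon}$. Now apply Lemma 7. ∎

**Remark 2.** On a fixed and known graph, the first upper bound in (1) can also be reached by summing gradients exactly along a shortest-path tree. Scheme (4) needs no such routing and also covers changing graphs. In the Euclidean norm, gossip methods beat exact summation by a factor $\log n$ on expanders. Corollary 2 shows that no algorithm retains this advantage for all norms.

## 6. Conclusion

We have given a distributed dual averaging method with an $O(1/t^2)$ rate for every norm and prox-function. Its dependence on the accuracy, the spectral gap and the number of agents is optimal in the worst case, on both fixed and time-varying networks. The constants have not been optimized. The lower bound uses a specially constructed norm in high dimension, and it does not decide whether $\log n$ is needed for particular norms such as $\ell_1$.

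## References

- Alon, N., Ben-Eliezer, O., Dagan, Y., Moran, S., Naor, M., and Yogev, E. (2021). Adversarial laws of large numbers and optimal regret in online classification. *STOC*.
- Block, A., Dagan, Y., and Rakhlin, A. (2021). Majorizing measures, sequential complexities, and online learning. *COLT*.
- Drori, Y. (2020). On the properties of convex functions over open sets. *J. Convex Anal.*, 27.
- Duchi, J., Agarwal, A., and Wainwright, M. (2012). Dual averaging for distributed optimization: convergence analysis and network scaling. *IEEE Trans. Autom. Control*, 57.
- Kovalev, D., Gasanov, E., Gasnikov, A., and Richtárik, P. (2021). Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks. *NeurIPS*.
- Kovalev, D., Kupavskii, A., Rogozin, A., and Yarmoshik, D. (2026). On the complexity of decentralized optimization via global function parameters. *Uspekhi Mat. Nauk*, 81(3).
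- Kovalev, D., Salim, A., and Richtárik, P. (2020). Optimal and practical algorithms for smooth and strongly convex decentralized optimization. *NeurIPS*.
- Lan, G., Ouyang, Y., and Zhou, Y. (2023). Graph topology invariant gradient and sampling complexity for decentralized and stochastic optimization. *SIAM J. Optim.*, 33.
- Li, H. and Lin, Z. (2024). Accelerated gradient tracking over time-varying graphs for decentralized optimization. *J. Mach. Learn. Res.*, 25.
- Liu, C., Li, H., and Shi, Y. (2019). Towards an $O(1/t)$ convergence rate for distributed dual averaging. arXiv:1911.05979.
- Liu, C., Shi, Y., Li, H., and Du, W. (2023). Accelerated dual averaging methods for decentralized constrained optimization. *IEEE Trans. Autom. Control*, 68. arXiv:2007.05141.
- Lubotzky, A., Phillips, R., and Sarnak, P. (1988). Ramanujan graphs. *Combinatorica*, 8.
- Nesterov, Y. (2005). Smooth minimization of non-smooth functions. *Math. Program.*, 103.
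- Nesterov, Y. (2009). Primal-dual subgradient methods for convex problems. *Math. Program.*, 120.
- Pisier, G. (1975). Martingales with values in uniformly convex spaces. *Israel J. Math.*, 20.
- Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.
- Rogozin, A., Novitskii, A., and Gasnikov, A. (2023). Decentralized proximal optimization method with consensus procedure. arXiv:2304.03557.
- Scaman, K., Bach, F., Bubeck, S., Lee, Y. T., and Massoulié, L. (2017). Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*.
- Srebro, N., Sridharan, K., and Tewari, A. (2011). On the universality of online mirror descent. *NeurIPS*.
- Tseng, P. (2008). On accelerated proximal gradient methods for convex-concave optimization. Technical report.
- Woodworth, B. and Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. *NeurIPS*.
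- Yarmoshik, D. and Klimenko, M. (2026). A communication complexity lower bound for nonuniformly convex consensus optimization. arXiv:2606.12675.
- Ye, H. and Chang, X. (2023). Optimal decentralized composite optimization for strongly convex functions. arXiv preprint.
- Zhu, M. and Martínez, S. (2010). Discrete-time dynamic average consensus. *Automatica*, 46.

## Appendix A. Proof of Lemma 3

We first prove the Baillon–Haddad inequality on $\mathcal X$:

$$
\|\Delta\|_*^2\le L\langle\Delta,x-y\rangle,\qquad \Delta=\nabla f_i(x)-\nabla f_i(y).\tag{13}
$$

Suppose that the closed balls of radius $\|x-y\|$ about $x$ and $y$ lie in $\mathcal X$. Choose $h$ with $\|h\|=\|\Delta\|_*/L\le\|x-y\|$ and $\langle\Delta,h\rangle=\|\Delta\|_*^2/L$. Then

$$
0\le D_{f_i}(x-h,y)\le D_{f_i}(x,y)-\langle\Delta,h\rangle+\frac L2\|h\|^2=D_{f_i}(x,y)-\frac{\|\Delta\|_*^2}{2L}.
$$

Exchanging $x$ and $y$ and adding gives (13).

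For arbitrary interior points, cut the segment into $j$ equal pieces, short enough for the preceding case to apply. The gradient differences $\Delta_l$ along the pieces satisfy

$$
\|\Delta\|_*^2\le j\sum_l\|\Delta_l\|_*^2\le L\sum_l\langle\Delta_l,x-y\rangle=L\langle\Delta,x-y\rangle .
$$

Continuity extends (13) to all of $\mathcal X$.

In the lemma, $u-w=\frac{1-\lambda}{\lambda}(w-v)$ with $0\le\frac{1-\lambda}\lambda\le1$. Also, (2) gives $\langle\nabla f_i(u)-\nabla f_i(w),w-v\rangle\le D_{f_i}(v,u)$. Applying (13) to $u$ and $w$ completes the proof. ∎

## Appendix B. Proof of Lemma 4

From (3), (4), (6) and (7),

$$
\nu_k\le\tfrac13\nu_{k-1}+2e_k,\qquad |\tilde{\mathbf u}_k|/\tau_k\le4\nu_{k-1}+4e_{k-1}.
$$

The triangle inequality for $[\cdot]$ gives $[\nu]\le3[e]$, and then $[q]\le[p]+17[e]$.

Let $k\ge2$. By the definition of $\theta_{k-1}$,

$$
\bar w_k=(1-\theta_{k-1})\bar v_{k-2}+\theta_{k-1}\bar x_{k-1},\qquad\text{so}\qquad \bar w_k-\bar u_{k-1}=\theta_{k-1}(\bar x_{k-1}-\bar x_{k-2}).
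$$

It follows that

$$
\begin{aligned}
|\mathbf w_k-\mathbf u_{k-1}|&\le\theta_{k-1}(p_{k-1}+e_{k-2})+|\tilde{\mathbf u}_{k-1}|+|\tilde{\mathbf u}_k|\\
&\le2\tau_{k-1}q_{k-1}+\tau_kq_k\le\tau_k(8q_{k-1}+q_k).
\end{aligned}
$$

Insert $\nabla f_i(w_{i,k})$ between $g_{i,k}$ and $g_{i,k-1}$. Then (8), (6) and Assumption 1 give

$$
a_k|\mathbf g_k-\mathbf g_{k-1}|\le\frac{\gamma_k}{10}+\frac{8q_{k-1}+q_k}{100}.
$$

Put $\mu_k=a_k|\tilde{\mathbf s}_k|$, so that $\mu_1=\zeta/(100L)$. By (3), (4) and (6),

$$
\mu_k\le\frac{\mu_{k-1}}6+\frac{a_k|\mathbf g_k-\mathbf g_{k-1}|}{12}\quad(k\ge2),\qquad e_k\le\frac{e_{k-1}}{12}+\mu_k\quad(k\ge1).
$$

Therefore

$$
[e]\le\frac{12}{11}\cdot\frac65\Big(\mu_1+\frac{[\gamma]}{120}+\frac{9[q]}{1200}\Big)\le\frac43\mu_1+\frac{[\gamma]}{90}+\frac{[p]+17[e]}{100}.
$$

Rearranging gives $[e]\le2\mu_1+([p]+[\gamma])/60$. ∎

## Appendix C. Proof of Lemma 6

We bound the quadratic variation of martingales in $\mathcal X$ and convert that bound into a prox-function. The conversion is due to Pisier (1975); see also Srebro et al. (2011). The random sampling and chaining in Step 2 adapt the method of Alon et al. (2021) and Block et al. (2021).

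Fix $k\ge2$. Let $\mathcal A$ be the class of functions on $\Omega$ of the form

$$
a(\omega)=\mathbb 1[(\omega_1,\dots,\omega_{k-1})=\sigma]\;\alpha_{o,\kappa}(\omega_k),\qquad \sigma\in\mathcal K^{k-1},\ o\in W,\ \kappa\in\mathcal K .
$$

For $\eta\in(0,1]$, an *$\eta$-chain* is a sequence of pairs $(a_s,y_s)\in\mathcal A\times\mathbb R$, $1\le s\le h$, with two properties. The sets

$$
Z_0=\Omega,\qquad Z_s=\{\omega\in Z_{s-1}:a_s(\omega)\ge y_s\}
$$

are nonempty, and $y_s>\min_{Z_{s-1}}a_s+\eta$ for every $s$.

**Step 1: every $\eta$-chain has length $h\le6/\eta$.**

We may assume $h\ge3$. Let $(\sigma_s,o_s,\kappa_s)$ be the parameters of $a_s$. Since $y_s>0$, every string in $Z_s$ has prefix $\sigma_s$. The sets are nested and nonempty, so all the $\sigma_s$ coincide.

Let $F_s$ be the set of sites $c$ at which $\omega_k(c)$ is not constant over $\omega\in Z_s$. These sets decrease with $s$. For $\omega\in Z_s$, the key $\omega_k$ agrees with $\kappa_s$ outside the ball of radius $\rho_s=(2-y_s)r$ about $o_s$. Hence $F_s$ lies in that ball, and in particular $\operatorname{diam}F_1\le4r$.

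Let $s\ge2$. Some $\omega\in Z_{s-1}$ has $a_s(\omega)<y_s-\eta$. It has prefix $\sigma_s$, so $\omega_k$ differs from $\kappa_s$ at a site $c_s$ with

$$
\operatorname{dist}(o_s,c_s)>\rho_s+\eta r .
$$

All strings in $Z_s$ agree with $\kappa_s$ at this site. Thus $c_s\in F_{s-1}$, which also shows that $F_1,\dots,F_{h-1}$ are nonempty.

Now take $2\le s\le h-1$ and $c,c'\in F_s$. The sites $c,c',c_s,o_s$ lie within distance $4r$ of $c$. A shortest-path tree of this ball preserves distances, since a shortcut would create a cycle of length at most $16r$. The four-point inequality for trees gives

$$
\begin{aligned}
\operatorname{dist}(c,c')+\operatorname{dist}(o_s,c_s)&\le\max\{\operatorname{dist}(c,o_s)+\operatorname{dist}(c',c_s),\ \operatorname{dist}(c',o_s)+\operatorname{dist}(c,c_s)\}\\
&\le\rho_s+\operatorname{diam}F_{s-1}.
\end{aligned}
$$

So $\operatorname{diam}F_s\le\operatorname{diam}F_{s-1}-\eta r$. Hence $(h-2)\eta r\le4r$, and $h\le6/\eta$.

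**Step 2: a martingale inequality.**

A *dyadic martingale* is a finite sequence $\xi_0,\dots,\xi_T$ in $\mathcal X$ with $\xi_0$ deterministic and $\xi_t-\xi_{t-1}=\epsilon_th_t$. Here the $\epsilon_t$ are independent uniform signs, and $h_t$ is a function of $\epsilon_1,\dots,\epsilon_{t-1}$. We claim that

$$
V:=\mathbb E\sum_t\max_{a\in\mathcal A}\langle a,h_t\rangle^2\le C_0\tag{14}
$$

for an absolute constant $C_0$.

Assume $V>0$. Let $a_t$ attain the maximum, and put $\chi_t=\langle a_t,h_t\rangle$. Both depend only on the signs before time $t$. Given all the signs, draw $\omega\in\Omega$ from the distribution $\xi_T$. Since $\mathbb E[a_t(\omega)\mid\epsilon_1,\dots,\epsilon_t]=\langle a_t,\xi_t\rangle$, we have

$$
V=\mathbb E\sum_t\chi_t^2=\mathbb E\sum_t\epsilon_t\chi_ta_t(\omega).\tag{15}
$$

*Approximations.* Let $U_1,\dots,U_T$ be uniform on $(0,1)$, independent of each other and of $(\epsilon,\omega)$. For a level $l\ge0$, put

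$$
\eta=2^{-l},\qquad G=6/\eta,\qquad \lambda=G/(\eta^2V).
$$

Call $t$ *marked* if $U_t\le\lambda\chi_t^2$. Starting from $Z=\Omega$, process the times in order. Call $t$ *bad* if $a_t(\omega)>\min_Za_t+2\eta$.

- If $t$ is bad and marked, set $y_t^l=\eta\lfloor a_t(\omega)/\eta\rfloor$ and update $Z$ to $Z\cap\{a_t\ge y_t^l\}$.
- Otherwise, set $y_t^l=\min_Za_t$ and leave $Z$ unchanged.

The set $Z$ always contains $\omega$. The updates form an $\eta$-chain, so there are at most $G$ of them. The error $a_t(\omega)-y_t^l$ lies in $[0,1]$, and it is at most $2\eta$ unless $t$ is bad and unmarked.

Condition on $(\epsilon,\omega,U_1,\dots,U_{t-1})$. This determines whether $t$ is bad, and the conditional probabilities satisfy $\chi_t^2\Pr[\text{unmarked}]\le\Pr[\text{marked}]/\lambda$. Summing over the bad times gives

$$
\mathbb E\sum_t\chi_t^2\big(a_t(\omega)-y_t^l\big)^2\le4\eta^2V+G/\lambda=5\cdot4^{-l}V.\tag{16}
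$$

*Codes.* For each update, record its rank among the marked times and the integer $y_t^l/\eta$. Pad with zeros to obtain a *code* of $2G$ nonnegative integers. Given $U$ and the code, the procedure can be replayed without knowing $\omega$.

For any fixed $U$ and any fixed code, the replayed $y_t^l$ is a function of $\epsilon_1,\dots,\epsilon_{t-1}$. To make the replay meaningful for all codes, use the first entry carrying a given rank and take $\min\emptyset=0$.

Give the code $(j_1,\dots,j_{2G})$ the weight $\prod_s\frac1{(j_s+1)(j_s+2)}$. These weights sum to $1$. The expected number of marked times is at most $\lambda V=6/\eta^3$. By Jensen's inequality, the weight $\varpi_l$ of the code that actually occurs satisfies

$$
\mathbb E\log\frac1{\varpi_l}\le2G\Big(\log\big(6\eta^{-3}+2\big)+\log\big(\eta^{-1}+2\big)\Big)\le40(l+1)2^l .\tag{17}
$$

*Chaining.* For $l\ge1$, put $\delta_t=\chi_t(y_t^l-y_t^{l-1})$. For fixed $U$, a fixed pair of codes and any $\vartheta>0$, the bound $\cosh u\le e^{u^2/2}$ gives

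$$
\mathbb E_\epsilon\exp\Big(\vartheta\sum_t\epsilon_t\delta_t-\frac{\vartheta^2}2\sum_t\delta_t^2\Big)\le1 .
$$

Sum over all pairs of codes with their product weights, and average over $U$. Inside the expectation, keep only the term of the pair that actually occurs. Jensen's inequality and (17) then give, for the actual sequence $\delta_t$,

$$
\vartheta\,\mathbb E\sum_t\epsilon_t\delta_t\le\frac{\vartheta^2}{2}\,\mathbb E\sum_t\delta_t^2+80(l+1)2^l .
$$

By (16) and Minkowski's inequality, $\mathbb E\sum_t\delta_t^2\le45\cdot4^{-l}V$. Optimizing $\vartheta$ yields

$$
\mathbb E\sum_t\epsilon_t\chi_t(y_t^l-y_t^{l-1})\le85\sqrt{(l+1)2^{-l}V}.
$$

At level $0$ no time is bad. Hence $y_t^0=\min_\Omega a_t$ and $\mathbb E\sum_t\epsilon_t\chi_ty_t^0=0$. By (15) and (16), $\mathbb E\sum_t\epsilon_t\chi_ty_t^l\to V$ as $l\to\infty$. Therefore

$$
V\le85\sqrt V\sum_{l\ge1}\sqrt{(l+1)2^{-l}} .
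$$

The series converges, which proves (14).

**Step 3: the prox-function.**

For any partition of $\Omega$ into cells $S$, orthogonality of martingale increments gives

$$
\mathbb E\sum_t\sum_Sh_t(S)^2\le\mathbb E\sum_S\xi_T(S)^2\le1 .
$$

So the term $\|h_t\|_2^2$ in (11) contributes at most $1$ to $\mathbb E\sum_t\|h_t\|^2$. The same holds for the term $k=1$, because $h_t(\Omega)=0$. For $k\ge2$, each member of $\mathcal B_k$ is the indicator of a prefix minus a member of $\mathcal A$. By (14), that term contributes at most $2+2C_0$.

Let $\Phi(x)$ be the supremum of $\mathbb E\sum_t\|h_t\|^2$ over dyadic martingales starting at $x$. We have shown that $0\le\Phi\le2C_1N$, where $C_1=1+C_0$. A martingale starting at $(x+y)/2$ may first move to $x$ or $y$, so

$$
\Phi\Big(\frac{x+y}2\Big)\ge\frac{\Phi(x)+\Phi(y)}2+\frac{\|x-y\|^2}4 .
$$

A bounded midpoint-convex function is continuous and convex on the relative interior of its domain. Hence $-\Phi/2$ is continuous there, and the displayed inequality makes it $1$-strongly convex along every segment.

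A bounded convex function on the relative interior of a polytope has a unique continuous convex extension to the polytope (Rockafellar, 1970, Theorem 10.3). Let $d$ be this extension of $-\Phi/2$, minus its minimum. Then $d$ is a prox-function and $d\le C_1N$.

Translations of the group $\Omega$ permute each $\mathcal B_k$. They therefore preserve the norm, $\Phi$ and $d$. The unique minimizer of $d$ is invariant under them, so it is uniform. ∎

## Appendix D. Proof of Lemma 7

Subdivided expanders were used by Kovalev et al. (2026), and rotating stars by Kovalev et al. (2021). Yarmoshik and Klimenko (2026) combine rotating stars with expanders. We use versions of these constructions over a base graph with no short cycles.

Lubotzky et al. (1988) construct arbitrarily large connected $6$-regular graphs $H$ with girth at least $\frac23\log_5|W|$ and second largest adjacency eigenvalue at most $2\sqrt5$. Since $6-2\sqrt5>1$, every $y\in\mathbb R^W$ with mean $y_W$ satisfies

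$$
\sum_{c\in W}(y_c-y_W)^2\le\sum_{\{c,c'\}\in E(H)}(y_c-y_{c'})^2 .\tag{18}
$$

Let $r$ be the largest integer for which $16r$ is less than the girth. For large $|W|$, the number $r$ is at least a constant times $\log|W|$. A ball of radius $2r+1$ is a tree and has at least twice as many sites as the concentric ball of radius $2r$. The latter therefore contains at most $|W|/2$ sites.

In both constructions below, all fibers of $\pi$ have the same size. Conditions 1 and 2 of Definition 3 then hold. We take $R=\ell r$ for an integer $\ell$ chosen at the end.

*Fixed network.* Let $\ell$ be odd. Replace each edge of $H$ by a path with $\ell$ edges, and let $\pi$ map each vertex to the nearest original site. Each fiber has $3\ell-2$ agents. The network distance from $i$ to $j$ is at least $\ell\operatorname{dist}(\pi(i),\pi(j))-(\ell-1)$, which gives condition 3.

Let $\mathcal L$ be the Laplacian and $P=I-\mathcal L/12$. This matrix is symmetric, doubly stochastic and positive semidefinite. For $y\in\mathbb R^n$, put $\mathcal E=y^{\mathrm T}\mathcal Ly$. The Cauchy–Schwarz inequality along the paths, together with (18), gives

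$$
\sum_i(y_i-y_{\pi(i)})^2\le\ell^2\mathcal E,\qquad\sum_{c\in W}(y_c-y_W)^2\le\ell\mathcal E .
$$

Hence $\sum_i(y_i-y_W)^2\le2\ell^2\mathcal E+6\ell^2\mathcal E$, and $\sigma_2(P)\le1-1/(96\ell^2)$.

*Time-varying network.* The agents are the pairs $(c,j)\in W\times\mathbb Z/\ell\mathbb Z$, and $\pi(c,j)=c$. In round $t$, the *hub* of the fiber over $c$ is $(c,t\bmod\ell)$. Join each hub to the rest of its fiber with weight $1/(4\ell)$, and to the hubs of adjacent fibers with weight $1/24$.

Let $\mathcal L_t$ be the weighted Laplacian and $P_t=I-\mathcal L_t$. All weighted degrees are at most $\frac12$, so $P_t$ is doubly stochastic and positive semidefinite. Put $\mathcal E=y^{\mathrm T}\mathcal L_ty$, and let $y_W$ be the mean of $y$ over the hubs. Comparing each agent with its hub and applying (18) to the hubs gives

$$
\sum_i(y_i-y_W)^2\le2\cdot4\ell\,\mathcal E+2\ell\cdot24\,\mathcal E .
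$$

Hence $\sigma_2(P_t)\le1-1/(56\ell)$.

Suppose that a message enters a fiber in round $t_0$. We use induction on $u=1,\dots,\ell-1$. Just before round $t_0+u$, the message is at one of the hubs of rounds $t_0,\dots,t_0+u-1$. None of these is the current hub, so in that round the message can only stay or move to the current hub. Successive moves between fibers are therefore at least $\ell$ rounds apart, which gives condition 3.

Finally, in the fixed case let $\ell$ be the largest odd integer with $96\ell^2\le1/(1-\beta)$. In the time-varying case let $\ell$ be the largest integer with $56\ell\le1/(1-\beta)$. Both are positive because $\beta\ge0.99$, and Assumption 2 holds. For $|W|\ge3\ell$ we have $\log n\le2\log|W|$, so $R=\ell r$ satisfies the stated bounds. ∎
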